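\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\eq}[1]{\overset{\mathsf{#1}}{=}}
\setlist[description]{font=\normalfont\itshape,labelindent=2em}
\allowdisplaybreaks

\begin{document}

\title{Summing a divergent matrix series to two different values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regular N\"orlund means with positive scalar weights never contradict each other or Abel summation. We determine what remains of this for the N\"orlund means of Wang, Lee, and Lim, whose weights are positive definite matrices in $\mathbb{C}^{d\times d}$. We construct one scalar series $\sum a_k$, with Abel sum $0$, such that $\sum a_kI$ is summed to any prescribed nilpotent matrix by a suitable regular matrix N\"orlund mean. The possible differences between a regular N\"orlund sum and an Abel sum are exactly the singular matrices, and for $d\ge2$ two regular N\"orlund sums can differ by any matrix. A regular mean does agree with Abel summation if its accumulated weights have bounded condition numbers, or grow polynomially, or if the series has bounded partial sums. Our example shows that all three conditions are sharp at once. In contrast, every regular matrix N\"orlund mean is consistent with Ces\`aro summation of every order. Regularity must be assumed: contrary to a statement of Wang, Lee, and Lim, their means can sum a convergent series to the wrong value.
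\end{abstract}

\subjclass{15A16, 40C05, 40D25, 40G05, 40G10}
\keywords{divergent matrix series, N\"orlund means, consistency, Abel summation, Ces\`aro summation}

\maketitle

\section{Introduction}\label{sec:intro}

A rule that assigns values to divergent series is usually asked to pass two tests. It should be \emph{regular}, i.e., give a convergent series its ordinary sum. It should also be \emph{consistent} with the other rules in use, i.e., whenever two of them sum the same series, they should give the same value. The second test is what entitles us to say that $1-1+1-\cdots$ has the value $1/2$ without naming a method.

The classical N\"orlund means are a model of good behavior in both respects. Take positive numbers $\rho_k$ with $\rho_n/(\rho_0+\dots+\rho_n)\to0$ and assign to a series with partial sums $s_k$ the value
\[
\lim_{n\to\infty}\frac{\rho_ns_0+\rho_{n-1}s_1+\dots+\rho_0s_n}{\rho_0+\dots+\rho_n}.
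\]
Every such method is regular, any two are consistent, and each is consistent with Abel summation. These results go back to N\"orlund \cite{Norlund} and to Silverman and Tamarkin \cite{ST}; see \cite[Theorems~16--18]{Hardy}. The weights thus decide whether a series can be summed but have no influence on its sum. Thorpe \cite{Thorpe} extended consistency to regular means with real weights of either sign. Jurkat and Peyerimhoff \cite{JP} treated the consistency of scalar N\"orlund means with Hausdorff means, a class that contains those of Ces\`aro.

Wang, Lee, and Lim \cite{WLL} recently proposed a noncommutative version in which the series consists of complex $d\times d$ matrices and the weights are positive definite matrices. Regularity of methods with operator coefficients has long been understood \cite{Robinson,Parise}, but we know of no earlier result on the consistency of N\"orlund means with noncommuting weights. The goal of this article is to find out how much of the scalar theory carries over.

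The answer depends on the method used for comparison. Let $d\ge2$, let a series have sum $S$ under a regular matrix N\"orlund mean, and let it have sum $S'$ under one of the following methods.
\begin{description}
\item[Ces\`aro, of any order] necessarily $S=S'$;
\item[Abel] $S-S'$ must be singular, and every singular matrix occurs;
\item[regular scalar N\"orlund] $S-S'$ must be singular, and every singular matrix occurs;
\item[regular matrix N\"orlund] every pair $S,S'$ occurs.
\end{description}
So the matrix form of the Silverman--Tamarkin theorem is $\det(S-S')=0$, which for $d=1$ says $S=S'$. Our work divides into two parts.

\subsection*{Positive: conditions for consistency}

Write $Q_n$ for the sum of the first $n+1$ weights and $S_n$ for the partial sums of the series. In Section~\ref{sec:con} we prove that a regular N\"orlund sum equals the Abel sum under any one of the conditions
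\begin{equation}\label{eq:three}
\|Q_n\|\,\|Q_n^{-1}\|=O(1),\qquad \|Q_n\|\le n^{O(1)},\qquad \|S_n\|=O(1).
\end{equation}
The third follows from consistency with Ces\`aro summation, which holds for all regular weights and is proved by a descent on dimension.

Regularity is a real hypothesis here. It is stated in \cite[Corollary~3.3]{WLL} that all matrix N\"orlund means are regular, and we give a $2\times2$ counterexample in Section~\ref{sec:reg}. Our main example has nothing to do with this defect, since its weights are regular with the smallest possible limiting Lebesgue constant.

\subsection*{Negative: one series with every nilpotent sum}

In Section~\ref{sec:incon} we construct a scalar series $\sum a_k$ with Abel sum $0$ and, for each nilpotent matrix $Z$, a regular N\"orlund mean that sums $\sum a_kI$ to $Z$. Given any sequence $\omega_n\to\infty$, the example can be made to satisfy all three conditions in \eqref{eq:three} with $\omega_n$ in place of $O(1)$. Hence none of them can be relaxed.

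The series oscillates with a frequency that increases slowly on the logarithmic scale, in the spirit of Littlewood's proof that his Tauberian condition $a_n=O(1/n)$ is best possible \cite{Littlewood}. The new ingredient is the choice of weights. They are positive definite, yet they act on a series like triangular matrices whose off-diagonal entries resonate with that oscillation.

\section{Conventions and notations}\label{sec:not}

We use $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\succeq$ for the Loewner order, and $\kappa(Q)=\|Q\|\|Q^{-1}\|$ for the condition number. Positive definite matrices are complex Hermitian. A series $\sum_{k=0}^\infty A_k$ in $\mathbb{C}^{d\times d}$ has partial sums $S_n=A_0+\dots+A_n$ and generating function $F(z)=\sum_{k=0}^\infty A_kz^k$. The following is \cite[Definition~3.2]{WLL}.

\begin{definition}
Let $P_\bullet=(P_k)_{k=0}^\infty$ be positive definite matrices and $Q_n\coloneqq P_0+\dots+P_n$. We call $P_\bullet$ \emph{admissible} if $\|Q_n^{-1}\|\|P_n\|\to0$. The \emph{N\"orlund means} of a series with respect to an admissible $P_\bullet$ are
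\begin{equation}\label{eq:T}
T_n\coloneqq Q_n^{-1}\sum_{k=0}^nP_{n-k}S_k=Q_n^{-1}\sum_{k=0}^nQ_{n-k}A_k.
\end{equation}
If $T_n\to S$, we call $S$ the \emph{N\"orlund sum} and write $\sum_{k=0}^\infty A_k\eq{N}S$.
\end{definition}

We call $P_\bullet$ \emph{regular} if it is admissible and $S_n\to S$ always implies $T_n\to S$. We call it \emph{scalar} if every $P_k$ is a multiple of $I$. Its \emph{Lebesgue constants} are
\[
\Lambda_n\coloneqq\sum_{k=0}^n\|Q_n^{-1}P_k\|\ge1,\qquad \Lambda\coloneqq\sup_n\Lambda_n.
\]

A series has \emph{Abel sum} $S'$, written $\sum_{k=0}^\infty A_k\eq{A}S'$, if $F$ converges in the open unit disc and $F(x)\to S'$ as $x\to1^-$. For an integer $p\ge1$ put
\[
S_n^{(p)}\coloneqq\sum_{k=0}^n\binom{n-k+p-1}{p-1}S_k.
\]
The \emph{Ces\`aro sum of order $p$} is the limit of $S^{(p)}_n/\binom{n+p}{p}$. Integer orders suffice for our purposes, since Ces\`aro summability of one order implies that of every higher order, with the same sum.

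\section{Regularity}\label{sec:reg}

We first record the form taken by the Silverman--Toeplitz criterion.

\begin{lemma}[Criterion for regularity]\label{lem:reg}
An admissible $P_\bullet$ is regular if and only if $\Lambda<\infty$.
\end{lemma}
\begin{proof}
The matrices $C_{n,k}=Q_n^{-1}P_{n-k}$, $0\le k\le n$, add up to $I$. For fixed $k$, we have $\|C_{n,k}\|\le\|Q_{n-k}^{-1}\|\|P_{n-k}\|\to0$. So if $\Lambda<\infty$ and $S_k\to S$, then
\[
\|T_n-S\|\le\sum_{k=0}^n\|C_{n,k}\|\|S_k-S\|\to0.
\]
Conversely, regularity gives $\sum_kC_{n,k}s_k\to0$ for every scalar sequence $s_k\to0$. The uniform boundedness principle, applied to each of the $d^2$ entries, yields $\Lambda<\infty$.
\end{proof}

The proof of \cite[Corollary~3.3]{WLL} infers $\Lambda<\infty$ from $\sum_kC_{n,k}=I$. This is valid when the weights commute, as the $C_{n,k}$ are then positive definite. It fails in general.

\begin{proposition}[A convergent series with the wrong sum]\label{prop:wrong}
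Let
\[
R(\xi)\coloneqq\begin{bmatrix}2\xi^{1/2}&\xi^{1/4}\\ \xi^{1/4}&1\end{bmatrix},\qquad P_k=R(k+1),\qquad S_k=(k+1)^{-1/4}I.
\]
Then $P_\bullet$ is admissible and $S_n\to0$, but $T_n$ converges to a nonzero matrix.
\end{proposition}
\begin{proof}
The matrix $R(\xi)$ is positive definite for $\xi>0$. With $E=\diag(n^{1/4},1)$ we have $P_k=ER\bigl((k+1)/n\bigr)E$. Comparing sums with integrals,
\[
Q_n=nE\bigl(M+o(1)\bigr)E,\qquad \sum_{k=0}^nP_kS_{n-k}=n^{3/4}E\bigl(M'+o(1)\bigr)E,
\]
where $M=\int_0^1R(\xi)\,d\xi$ and $M'=\int_0^1R(\xi)(1-\xi)^{-1/4}\,d\xi$. Thus $\|Q_n^{-1}\|\|P_n\|=O(n^{-1/2})$ and
\[
T_n=n^{-1/4}E^{-1}\bigl(M^{-1}M'+o(1)\bigr)E\to\begin{bmatrix}0&0\\ \tau&0\end{bmatrix},
\qquad
\tau=\frac{M_{11}M_{21}}{\det M}\biggl(\frac{M'_{21}}{M_{21}}-\frac{M'_{11}}{M_{11}}\biggr).
\]
The two quotients in parentheses are the averages of the strictly increasing function $(1-\xi)^{-1/4}$ against densities proportional to $\xi^{1/4}$ and $\xi^{1/2}$ respectively. The second is strictly larger, so $\tau<0$.
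\end{proof}

Replacing $P_k$ by $P_k\oplus I$ gives the same conclusion in every dimension $d\ge2$.

\section{Consistency}\label{sec:con}

\subsection{Abel summation}\label{sec:abel}

We start as in the scalar proof \cite[Theorem~18]{Hardy}. Let $P_\bullet$ be admissible. Then $\|P_n\|/\|Q_n\|\to0$, so $\|Q_{n-1}\|/\|Q_n\|\to1$ and $\widehat Q(z)\coloneqq\sum_{n=0}^\infty Q_nz^n$ converges for $|z|<1$. For $0\le x<1$ we have $\widehat Q(x)\succeq Q_0/(1-x)$. Hence $\widehat Q(x)$ is invertible, and $\widehat Q(x)^{-1}\to0$ as $x\to1^-$.

Suppose $\sum_{k=0}^\infty A_k\eq{N}S$. By \eqref{eq:T}, $\widehat Q(z)F(z)=\sum_nQ_nT_nz^n$ as formal power series. It follows that $F$ converges near $0$, continues analytically along $[0,1)$, and satisfies
\begin{equation}\label{eq:F}
F(x)-S=\sum_{n=0}^\infty\widehat Q(x)^{-1}Q_n(T_n-S)x^n,\qquad 0\le x<1.
\end{equation}
In the next theorem $F$ denotes this continuation. The hypothesis $F(x)\to S'$ holds if $S'$ is the Abel sum. It also holds if $S'$ is the N\"orlund sum for some admissible scalar weights, because for those weights \eqref{eq:F} is an ordinary weighted average.

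\begin{theorem}[N\"orlund sums and Abel sums]\label{thm:abel}
Let $P_\bullet$ be admissible, $\sum_{k=0}^\infty A_k\eq{N}S$, and $\lim_{x\to1^-}F(x)=S'$. Then $S-S'$ is singular. Moreover $S=S'$ in each of the following cases:
\begin{enumerate}[\normalfont(i)]
\item the weights commute;
\item $\kappa(Q_n)$ is bounded;
\item $P_\bullet$ is regular and $\|Q_n\|=O(n^r)$ for some $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $v_x$ be a unit eigenvector of $\widehat Q(x)$ for its largest eigenvalue. By \eqref{eq:F},
\[
\|v_x^*(F(x)-S)\|\le\|\widehat Q(x)\|^{-1}\sum_{n=0}^\infty\|Q_n\|\|T_n-S\|x^n.
\]
The right side tends to $0$, since $\sum_n\|Q_n\|x^n\le\tr\widehat Q(x)\le d\|\widehat Q(x)\|$ and $\|\widehat Q(x)\|\to\infty$. Any limit point $v$ of $v_x$ as $x\to1^-$ is therefore a unit vector with $v^*(S'-S)=0$.

For the remaining claims put $L(x)\coloneqq\sum_n\|\widehat Q(x)^{-1}Q_n\|x^n$. As $\widehat Q(x)^{-1}\to0$, equation \eqref{eq:F} gives $S=S'$ whenever $L$ is bounded along some sequence $x\to1^-$. In case (i), each $\widehat Q(x)^{-1}Q_n$ is positive definite, so its norm is at most its trace and $L(x)\le d$. In case (ii), if $\kappa(Q_n)\le K$, then $\widehat Q(x)\succeq K^{-1}\sum_n\|Q_n\|x^nI$ and $L(x)\le K$.

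For case (iii) we use the inequality $\|M^{-1}\|\le\|M\|^{d-1}/|\det M|$ twice, at a P\'olya peak of the determinant. Choose $b>0$ with $n^{-b}\det Q_n\to0$. There are infinitely many $m$ such that $n^{-b}\det Q_n\le m^{-b}\det Q_m$ for all $n\ge m$. Fix one of them. For $n\le m$ we have $\|Q_m^{-1}Q_n\|\le\Lambda$. For $n\ge m$ we have $\|Q_n^{-1}Q_m\|\le\Lambda$, and so
\[
\|Q_m^{-1}Q_n\|\le\Lambda^{d-1}\frac{\det Q_n}{\det Q_m}\le\Lambda^{d-1}\Bigl(\frac nm\Bigr)^b.
\]
With $x=e^{-1/m}$ this gives $\sum_n\|Q_m^{-1}Q_n\|x^n\le Cm$, where $C$ does not depend on $m$. On the other hand,
\[
\widehat Q(x)\succeq\sum_{n\ge m}x^nQ_m\succeq\frac meQ_m.
\]
So $M\coloneqq m^{-1}Q_m^{-1}\widehat Q(x)$ has $\|M\|\le C$ and $\det M\ge e^{-d}$. Hence $L(x)\le C\|M^{-1}\|\le(eC)^d$.
\end{proof}

\subsection{Ces\`aro summation}\label{sec:cesaro}

For Ces\`aro summation no condition beyond regularity is needed.

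\begin{theorem}[N\"orlund sums and Ces\`aro sums]\label{thm:cesaro}
Let $P_\bullet$ be regular and $\sum_{k=0}^\infty A_k\eq{N}S$. If the series has a Ces\`aro sum $S'$ of some order $p\ge1$, then $S=S'$.
\end{theorem}

The difficulty is that $Q_n$ may vary on different time scales in different directions. We will remove these directions one at a time, beginning with the slowest.

Suppose that the theorem fails. After subtracting $S'$ from $A_0$ and rescaling the series, we have
\begin{equation}\label{eq:contra}
S^{(p)}_n=o(n^p),\qquad T_n\to S,\qquad \|S\|=1.
\end{equation}
For real $t$ and a row vector $y\in\mathbb{C}^{1\times d}$, define
\[
Q_t\coloneqq\sum_{0\le k\le t}P_k,\qquad |y|_t\coloneqq\sum_{0\le k\le t}\|yP_k\|,
\]
both zero for $t<0$. For $t\ge0$, $|\cdot|_t$ is a norm that increases with $t$, and
\begin{equation}\label{eq:norms}
\|yQ_t\|\le|y|_t\le\Lambda\|yQ_t\|.
\end{equation}
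Also $|y|_n-|y|_{n-1}=\|yP_n\|\le\|Q_n^{-1}P_n\|\,|y|_n$. So for each fixed $h>0$,
\begin{equation}\label{eq:short}
|y|_{t-h}/|y|_t\to1\quad\text{as }t\to\infty,\text{ uniformly in }y\ne0.
\end{equation}

\begin{lemma}\label{lem:vanish}
Assume \eqref{eq:contra}. Let $c_\nu\ge\ell_\nu\to\infty$, and let $y_\nu$ be rows such that, for a constant $K$,
\[
|y_\nu|_{c_\nu-\xi\ell_\nu}\le K(1+\xi)^{-p-1}\qquad\text{for all }\xi\ge0.
\]
Then for every $\delta>0$ there are $0<\xi_0<\xi_1<1$ such that, for infinitely many $\nu$,
\[
\|y_\nu Q_tS\|\le\delta\qquad\text{for all }t\in[c_\nu-\xi_1\ell_\nu,\;c_\nu-\xi_0\ell_\nu].
\]
\end{lemma}
\begin{proof}
Put $g_\nu(\xi)=y_\nu Q_{c_\nu-\xi\ell_\nu}S$ and $h_\nu(\xi)=|y_\nu|_{c_\nu-\xi\ell_\nu}$. Then $h_\nu$ is nonincreasing, $\|g_\nu\|\le h_\nu\le K$, and
\begin{equation}\label{eq:BV}
\|g_\nu(\xi)-g_\nu(\xi')\|\le h_\nu(\xi)-h_\nu(\xi')\qquad\text{for }\xi\le\xi'.
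\end{equation}
By Helly's selection theorem we may pass to a subsequence along which $g_\nu\to g$ and $h_\nu\to h$ pointwise on $[0,\infty)$.

Fix $x\in(0,1)$. We drop the index $\nu$ from $y,c,\ell$ and set $n=\lfloor c-x\ell\rfloor$. Summing $Q_mT_m=\sum_kP_{m-k}S_k$ a total of $p$ times gives
\begin{equation}\label{eq:conv}
\ell^{-p}\sum_{m=0}^n\binom{n-m+p-1}{p-1}yQ_mT_m=\ell^{-p}\sum_{m=0}^nyP_mS^{(p)}_{n-m}.
\end{equation}
For each $\varepsilon>0$ there is a $C_\varepsilon$ with $\|S^{(p)}_k\|\le\varepsilon k^p+C_\varepsilon$ for all $k$. Since
\[
\ell^{-p}\sum_{0\le m\le c}\|yP_m\|(c-m)^p=\int_0^\infty p\,\xi^{p-1}h_\nu(\xi)\,d\xi\le K,
\]
the right side of \eqref{eq:conv} has norm at most $K\varepsilon+KC_\varepsilon\ell^{-p}$. It therefore tends to $0$.

On the left side, once $\ell\ge1$, the row that multiplies $T_m$ has norm at most
\[
\ell^{-p}(n-m+1)^{p-1}|y|_m\le\frac K\ell\Bigl(1+\frac{c-m}{\ell}\Bigr)^{-2}.
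\]
These bounds have sum at most $2K$ and maximum at most $K/\ell$. So replacing every $T_m$ by $S$ changes the left side by $o(1)$. Write the resulting sum as the integral of a step function of $\xi=(c-t)/\ell$. Dominated convergence then gives
\[
\int_x^\infty(\xi-x)^{p-1}g(\xi)\,d\xi=0\qquad\text{for all }x\in(0,1).
\]
Differentiating $p$ times, we find $g=0$ almost everywhere on $(0,1)$.

Choose $\xi_0\in(0,1)$ at which $g$ vanishes and the monotone function $h$ is continuous. Choose $\xi_1\in(\xi_0,1)$ with $h(\xi_0)-h(\xi_1)<\delta$. By \eqref{eq:BV}, for all large $\nu$ in the subsequence,
\[
\sup_{\xi_0\le\xi\le\xi_1}\|g_\nu(\xi)\|\le\|g_\nu(\xi_0)\|+h_\nu(\xi_0)-h_\nu(\xi_1)\le\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cesaro}]
Assume \eqref{eq:contra}. For $0\le r\le d$, let $H(r)$ be the following statement. There are a constant $K\ge2^{p+1}$ and a sequence of intervals $[a,b]\subseteq[0,\infty)$ with $a\to\infty$ and $b-a\to\infty$, each with an $r$-dimensional subspace $\mathcal Y\subseteq\mathbb{C}^{1\times d}$, such that
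\begin{enumerate}[\normalfont(a)]
\item $(b-t)^{p+1}|y|_t\le K(b-a)^{p+1}|y|_a$ for all $y\in\mathcal Y$ and $t\le a$;
\item for every $t\in[a,b]$, some $y\in\mathcal Y$ has $|y|_t\le1$ and $\|yQ_tS\|\ge1/K$.
\end{enumerate}

The statement $H(d)$ holds with the intervals $[\nu,2\nu]$ and $K=\max(2^{p+1},\Lambda)$. Indeed, (a) follows from monotonicity of $|y|_t$. For (b), take a unit row $w$ with $\|wS\|=1$, put $y=\Lambda^{-1}wQ_t^{-1}$, and use \eqref{eq:norms}. The statement $H(0)$ is false because of (b). We reach a contradiction by showing that $H(r)$ implies $H(r-1)$ for $r\ge1$.

\emph{Step 1: finding a slow direction.} Let $c$ be the midpoint of $[a,b]$. If
\begin{equation}\label{eq:test}
|y|_a\le2^{-p-1}|y|_c\qquad\text{for all }y\in\mathcal Y,
\end{equation}
replace $[a,b]$ by $[c,b]$. This clearly preserves (b). It also preserves (a) with the same $K$: for $t\le a$ use \eqref{eq:test}, and for $a\le t\le c$ use $b-t\le2(b-c)$ and $K\ge2^{p+1}$. Repeat the replacement for as long as \eqref{eq:test} holds.

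For any fixed $h$, \eqref{eq:short} shows that \eqref{eq:test} fails on all intervals of length at most $h$ that lie far enough to the right. So, apart from finitely many intervals that we discard, the process stops, and the final lengths still tend to infinity. For each final interval there is a $y_0\in\mathcal Y$ with
\[
|y_0|_a=1,\qquad |y_0|_c<2^{p+1}.
\]

\emph{Step 2: the slow direction nearly annihilates $S$.} Let $\ell=c-a$. Then
\[
|y_0|_{c-\xi\ell}\le2^{p+1}K(1+\xi)^{-p-1}\qquad\text{for all }\xi\ge0,
\]
by the bound on $|y_0|_c$ when $\xi\le1$ and by (a) when $\xi\ge1$. Apply Lemma~\ref{lem:vanish} and pass to a subsequence. We obtain a fixed $\eta>0$ and subintervals $[a',b']\subseteq[a,c]$ of length $\eta(b-a)$ on which $\|y_0Q_tS\|\le1/(2K)$.

\emph{Step 3: removing the slow direction.} By the Hahn--Banach theorem there is a linear functional $\varphi$ on $\mathcal Y$ with $\varphi(y_0)=1$ and $|\varphi(y)|\le|y|_a$. Its kernel $\mathcal Y'$ has dimension $r-1$. Given $t\in[a',b']$, take $y$ as in (b) and put $y'=y-\varphi(y)y_0\in\mathcal Y'$. Since $|\varphi(y)|\le|y|_t\le1$,
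\[
|y'|_t\le1+2^{p+1},\qquad \|y'Q_tS\|\ge\frac1{2K}.
\]
After rescaling $y'$, this is (b) for $[a',b']$ and $\mathcal Y'$ with constant $2K(1+2^{p+1})$. Finally let $y\in\mathcal Y'$ and $t\le a'$. Using (a) when $t\le a$ and monotonicity otherwise,
\[
(b'-t)^{p+1}|y|_t\le K(b-a)^{p+1}|y|_{a'}=K\eta^{-p-1}(b'-a')^{p+1}|y|_{a'}.
\]
Hence $H(r-1)$ holds.
\end{proof}

This proof makes no use of positivity. It needs only that the $Q_n$ are invertible, that $\Lambda<\infty$, and that $Q_n^{-1}P_n\to0$.

\begin{corollary}[Tauberian conditions for consistency]\label{cor:bounded}
Let $P_\bullet$ be regular, $\sum_{k=0}^\infty A_k\eq{N}S$, and $\sum_{k=0}^\infty A_k\eq{A}S'$. If $\|S_n\|$ is bounded or $n\|A_n\|$ is bounded, then $S=S'$.
\end{corollary}
\begin{proof}
An Abel summable scalar series is Ces\`aro summable of order one if its partial sums are bounded, and convergent if its terms are $O(1/n)$, in both cases to its Abel sum \cite[Theorems~90 and~92]{Hardy}. Apply this to each entry and use Theorem~\ref{thm:cesaro}.
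\end{proof}

By Proposition~\ref{prop:wrong}, regularity cannot be omitted from Theorem~\ref{thm:abel}(iii), Theorem~\ref{thm:cesaro}, or Corollary~\ref{cor:bounded}.

\section{Inconsistency}\label{sec:incon}

We now show that the conclusion ``$S-S'$ is singular'' and the growth conditions of Section~\ref{sec:con} are best possible.

\begin{theorem}[One series with every nilpotent sum]\label{thm:main}
Let $\omega_n\to\infty$. There is a series of complex numbers $\sum_{k=0}^\infty a_k$, with partial sums $s_n$, such that
\[
\sum_{k=0}^\infty a_k\eq{A}0,\qquad |s_n|+n|a_n|\le\omega_n\quad\text{for all large }n,
\]
and which has the following property. For every $d\ge1$ and every nilpotent $Z\in\mathbb{C}^{d\times d}$ there are regular positive definite weights $P_\bullet$ for which
\[
\sum_{k=0}^\infty a_kI\eq{N}Z.
\]
These weights satisfy $\Lambda_n\to1$, and $\kappa(Q_n)\le\omega_n$ and $\|Q_n\|\le n^{\omega_n}$ for all large $n$.
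\end{theorem}

The idea is easiest to see for $d=2$. The partial sums $s_n$ will oscillate like $e^{i\psi}$ for a phase $\psi=\psi(\log n)$. Up to a scalar factor, the accumulated weights will be close to
\[
\begin{bmatrix}\gamma&\bar ce^{i\psi}\\ ce^{-i\psi}&1\end{bmatrix}
=\begin{bmatrix}\gamma&0\\0&1\end{bmatrix}
\begin{bmatrix}1&\bar ce^{i\psi}/\gamma\\ ce^{-i\psi}&1\end{bmatrix},
\]
where $\gamma\to\infty$ slowly and $|c|$ has order $\log\gamma$. The left side is positive definite. The diagonal factor on the right essentially cancels from \eqref{eq:T}, and the other factor is nearly lower triangular. Its diagonal averages $s_n$ down to size $1/\log\gamma$. Its lower left entry cancels the oscillation and amplifies this remainder to a constant.

\subsection{Slow functions}\label{sec:slow}

The notation $O(u^{c+o(1)})$ means $O(u^{c+\varepsilon})$ for every $\varepsilon>0$, and likewise with $\gamma$ in place of $u$. Implied constants may depend on $d$ and $Z$.

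\begin{definition}
A complex $C^1$ function $f$, defined for large real $u$, is \emph{slow} if $f(u)=O(u^{o(1)})$ and $f'(u)=O(u^{-1+o(1)})$.
\end{definition}

Sums, products, and conjugates of slow functions are slow. So is the reciprocal of a slow function that is bounded away from zero.

Fix an increasing, concave, unbounded $C^1$ function $\gamma:[0,\infty)\to[3,\infty)$ that grows so slowly that
\begin{equation}\label{eq:gamma}
\gamma(u)=o(\log u),\qquad e^{2\gamma(\log n)}\le\omega_n\quad\text{for all large }n.
\end{equation}
For instance, interpolate the values $3,4,5,\dots$ linearly at sufficiently sparse points and round the corners. Concavity gives $0\le\gamma'(u)\le\gamma(u)/u$, so $\gamma$ is slow. Define
\[
\psi(u)\coloneqq\int_0^u\gamma(v)\,dv,\qquad \chi(u)\coloneqq\int_0^u\gamma(v)^2\,dv,\qquad \beta_j\coloneqq\gamma^2-ij\gamma\quad(j\in\mathbb Z).
\]
The next lemma allows us to evaluate convolutions as if $\gamma$ were constant. We write $\mathrm B$ for the beta function.

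\begin{lemma}[Freezing]\label{lem:freeze}
Let $f,g$ be slow, $j\in\mathbb Z$, and $l\in\{0,1\}$. Let $x_k,y_k$ be sequences given for all large $k$ by
\[
x_k=\frac1k\bigl(fe^{\chi-ij\psi}\bigr)(\log k),\qquad y_k=\bigl(ge^{il\psi}\bigr)(\log k).
\]
Then, with all functions on the right evaluated at $u=\log n$,
\begin{align}
\sum_{k=0}^nx_{n-k}y_k&=e^{\chi}\Bigl[fg\,e^{i(l-j)\psi}\,\mathrm B(\beta_j,1+il\gamma)+O(u^{-1+o(1)})\Bigr],\label{eq:freeze1}\\
\frac1n\sum_{k=0}^\infty e^{-k/n}y_k&=g\,e^{il\psi}\,\Gamma(1+il\gamma)+O(u^{-1+o(1)}).\label{eq:freeze2}
\end{align}
In \eqref{eq:freeze2}, $n$ may tend to infinity through real values.
\end{lemma}
\begin{proof}
The function $\chi(v)-v$ is nonnegative and increasing. Hence, uniformly in $0\le k\le n$,
\begin{equation}\label{eq:crude}
x_k=n^{-1}e^{\chi}\,O(u^{o(1)}),\qquad y_k=O(u^{o(1)}).
\end{equation}
Since $f,g,\gamma,\gamma^2$ are slow, each of
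\begin{gather*}
f(u+v)-f(u),\qquad g(u+v)-g(u),\\
\psi(u+v)-\psi(u)-\gamma(u)v,\qquad \chi(u+v)-\chi(u)-\gamma(u)^2v
\end{gather*}
is $O(u^{-1+o(1)})$, uniformly in $|v|\le\log u$. Writing $k=\xi n$ and $v=\log\xi$, we obtain
\begin{alignat}{2}
x_k&=n^{-1}e^{\chi}\bigl[fe^{-ij\psi}\xi^{\beta_j-1}+O(u^{-1+o(1)})\bigr]&\qquad&\text{for }1/u\le\xi\le1,\label{eq:localx}\\
y_k&=ge^{il\psi}\xi^{il\gamma}+O(u^{-1+o(1)})&&\text{for }1/u\le\xi\le u.\label{eq:localy}
\end{alignat}

In \eqref{eq:freeze1}, the terms with $k<n/u$ or $n-k<n/u$ contribute $e^\chi O(u^{-1+o(1)})$ by \eqref{eq:crude}. For the other terms, \eqref{eq:localx} and \eqref{eq:localy} produce a Riemann sum of mesh $1/n$ for $(1-\xi)^{\beta_j-1}\xi^{il\gamma}$ on $[1/u,1-1/u]$. This function is bounded by $1$ on $(0,1)$ and has derivative $O(u^2)$ on the smaller interval. So the Riemann sum equals $\mathrm B(\beta_j,1+il\gamma)+O(1/u)$.

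In \eqref{eq:freeze2}, the terms with $k<n/u$ contribute $O(u^{-1+o(1)})$. Those with $k>nu$ contribute $O(\sqrt{u/n})$, since $y_k=O(\sqrt k)$. The rest produce a Riemann sum for $e^{-\xi}\xi^{il\gamma}$ on $[1/u,u]$, which in the same way equals $\Gamma(1+il\gamma)+O(1/u)$.
\end{proof}

\subsection{The series}\label{sec:series}

We use two standard facts about the gamma function:
\begin{equation}\label{eq:Gammafacts}
|\Gamma(1+i\gamma)|^2=\frac{\pi\gamma}{\sinh\pi\gamma},\qquad \frac{\Gamma'(z)}{\Gamma(z)}=\log z+O(1/|z|)\quad\text{for }\re z\ge1.
\end{equation}
Together with \eqref{eq:gamma} they show that
\[
g\coloneqq\frac1{\Gamma(1+i\gamma)\log\gamma}
\]
is slow and that $|g|\le e^{\pi\gamma/2}$. Define the series by its partial sums:
\begin{equation}\label{eq:series}
s_0\coloneqq0,\qquad s_k\coloneqq\bigl(ge^{i\psi}\bigr)(\log k)\quad\text{for }k\ge1.
\end{equation}

\begin{lemma}\label{lem:series}
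The series \eqref{eq:series} has Abel sum $0$, and $|s_n|+n|a_n|\le\omega_n$ for all large $n$.
\end{lemma}
\begin{proof}
We have $s_k=O(\log k)$, so the generating function converges in the open unit disc. For $x=e^{-1/n}$ with $n$ real, \eqref{eq:freeze2} gives
\[
\sum_{k=0}^\infty a_kx^k=(1-x)\sum_{k=0}^\infty s_kx^k=n(1-x)\Bigl(\frac{e^{i\psi}}{\log\gamma}+o(1)\Bigr)\to0.
\]
The derivative of $ge^{i\psi}$ has modulus at most $\gamma e^{\pi\gamma/2}+o(1)$, and $\log n-\log(n-1)\le2/n$ for $n\ge2$. So $|s_n|+n|a_n|=O(\gamma e^{\pi\gamma/2})$ with $\gamma=\gamma(\log n)$. This is eventually at most $e^{2\gamma}\le\omega_n$.
\end{proof}

\subsection{The weights}\label{sec:weights}

A unitary change of basis preserves positive definiteness, norms, and the series $\sum a_kI$. By Schur's theorem we may therefore assume that $Z$ is strictly lower triangular.

The response of our series to a weight that oscillates like $e^{-ij\psi}$ will be governed by
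\[
G_j\coloneqq\frac{\Gamma(\beta_j+1)}{\Gamma(\beta_j+1+i\gamma)}=\frac{\beta_j\,\mathrm B(\beta_j,1+i\gamma)}{\Gamma(1+i\gamma)},\qquad |j|<d.
\]
By \eqref{eq:Gammafacts}, as $\gamma\to\infty$,
\begin{align*}
G_j&=\exp\biggl(-i\int_0^\gamma\frac{\Gamma'}{\Gamma}\bigl(\gamma^2+1+i(v-j\gamma)\bigr)\,dv\biggr)\\
&=\exp\biggl(-i\int_0^\gamma\Bigl[2\log\gamma+\frac{i(v-j\gamma)}{\gamma^2}+O(\gamma^{-2})\Bigr]dv\biggr)
=\gamma^{-2i\gamma}e^{1/2-j}\bigl(1+O(1/\gamma)\bigr).
\end{align*}
So each $G_j$ is bounded, and for $j\ne0$ the difference $G_j-G_0$ is eventually bounded away from zero. This is the reason for taking $\chi'=\gamma^2$. The logarithmic derivative of $G_j$ with respect to $\gamma$ is $O(\gamma\log\gamma)$, so $G_j$ is a slow function of $u$.

For large $u$ we may now define slow functions
\[
c_0\coloneqq1,\qquad c_j\coloneqq\frac{c_{j-1}\log\gamma}{G_j-G_0}=O(\log^j\gamma),\quad 1\le j<d,
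\]
and the unit lower triangular matrix
\[
V\coloneqq\sum_{j=0}^{d-1}c_je^{-ij\psi}Z^j.
\]
Since $V^{-1}=\sum_{m=0}^{d-1}(I-V)^m$, both $V$ and $V^{-1}$ are $O(\gamma^{o(1)})$. The recursion for $c_j$ and the relation $Z^d=0$ give the key identity
\begin{equation}\label{eq:key}
\frac{e^{i\psi}}{\log\gamma}\sum_{j=0}^{d-1}G_jc_je^{-ij\psi}Z^j
=\frac{G_0e^{i\psi}}{\log\gamma}V+\sum_{j=1}^{d-1}c_{j-1}e^{-i(j-1)\psi}Z^j
=V\Bigl(\frac{G_0e^{i\psi}}{\log\gamma}I+Z\Bigr).
\end{equation}

It remains to turn $V$ into a positive definite weight. Put
\[
\Delta\coloneqq\diag(\gamma^{d-1},\dots,\gamma,1),\qquad W_j\coloneqq c_jZ^j,\qquad W_{-j}\coloneqq\Delta^{-1}W_j^*\Delta\qquad(0\le j<d).
\]
Thus $W_0=I$. For $j\ge1$, the matrix $W_j$ is strictly lower triangular, and hence
\begin{equation}\label{eq:W}
W_j=O(\gamma^{o(1)}),\qquad W_{-j}=O(\gamma^{-1+o(1)}),\qquad \Delta^{1/2}W_{\pm j}\Delta^{-1/2}=O(\gamma^{-1/2+o(1)}).
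\end{equation}
Our weights are $P_k\coloneqq I$ for $k<k_0$ and
\begin{equation}\label{eq:weights}
P_k\coloneqq\frac1k\biggl(e^{\chi}\Delta\sum_{|j|<d}\beta_jW_je^{-ij\psi}\biggr)(\log k)\qquad\text{for }k\ge k_0,
\end{equation}
where $k_0$ is sufficiently large.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The series \eqref{eq:series} does not depend on $d$ or $Z$, and Lemma~\ref{lem:series} gives its stated properties. We verify those of the weights.

\emph{Positive definiteness.} Since $\Delta W_{-j}=(\Delta W_j)^*$ and $\beta_{-j}=\overline{\beta_j}$, the matrix \eqref{eq:weights} is Hermitian. By \eqref{eq:W}, with functions evaluated at $\log k$,
\[
\Delta^{-1/2}P_k\Delta^{-1/2}=\frac{\gamma^2e^\chi}{k}\bigl(I+O(\gamma^{-1/2+o(1)})\bigr).
\]
So all the $P_k$ are positive definite if $k_0$ is large enough.

\emph{Admissibility and size.} From now on all functions are evaluated at $u=\log n$. The entries of $\beta_j\Delta W_j$ are slow, so Lemma~\ref{lem:freeze} applies to each entry of each term of \eqref{eq:weights}. Take $y_k=1$ in \eqref{eq:freeze1} and use $\beta_j\mathrm B(\beta_j,1)=1$ and $\|\Delta^{-1}\|=1$. This gives
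\[
Q_n=e^\chi\Delta\biggl[\sum_{|j|<d}W_je^{-ij\psi}+O(u^{-1+o(1)})\biggr]=e^\chi\Delta V\bigl(I+O(\gamma^{-1+o(1)})\bigr),
\]
where the second equality uses \eqref{eq:W}, \eqref{eq:gamma}, and the bound on $V^{-1}$. Therefore
\begin{equation}\label{eq:Qinv}
Q_n^{-1}=e^{-\chi}\bigl(I+O(\gamma^{-1+o(1)})\bigr)V^{-1}\Delta^{-1}.
\end{equation}
Together with \eqref{eq:crude} this yields
\begin{equation}\label{eq:each}
\max_{k\le n}\|Q_n^{-1}\|\|P_k\|=n^{-1}O(u^{o(1)}),
\end{equation}
so $P_\bullet$ is admissible. Also $\kappa(Q_n)=O(\gamma^{d})$, and $\|Q_n\|\le n^{\gamma^2+1}$ for large $n$ because $\chi\le u\gamma^2$. By \eqref{eq:gamma}, $\kappa(Q_n)\le\omega_n$ and $\|Q_n\|\le n^{\omega_n}$ for all large $n$.

\emph{Regularity.} By \eqref{eq:each}, the terms with $k<n/u$ contribute $o(1)$ to $\Lambda_n$. For $k=\xi n$ with $1/u\le\xi\le1$, estimate \eqref{eq:localx} gives
\[
P_k=\frac{e^\chi}{n}\Delta\biggl[\gamma^2\xi^{\gamma^2-1}\sum_{|j|<d}\Bigl(1-\frac{ij}{\gamma}\Bigr)\xi^{-ij\gamma}W_je^{-ij\psi}+O(u^{-1+o(1)})\biggr].
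\]
We have $|\xi^{-ij\gamma}-1|\le|j|\gamma|\log\xi|$. So by \eqref{eq:W}, the sum over $j$ differs from $V$ by at most $(\gamma^{-1}+\gamma|\log\xi|)\,O(\gamma^{o(1)})$. Multiplying by \eqref{eq:Qinv}, we get for large $n$, uniformly in $\xi$,
\[
\|Q_n^{-1}P_k\|\le\frac1n\Bigl[\gamma^2\xi^{\gamma^2-1}\bigl(1+\gamma^{-1/2}+\gamma^{3/2}|\log\xi|\bigr)+O(u^{-1+o(1)})\Bigr].
\]
As in Lemma~\ref{lem:freeze}, the sum over $k$ may be replaced by an integral with error $o(1)$. Since $\int_0^1\gamma^2\xi^{\gamma^2-1}\,d\xi=1$ and $\int_0^1\gamma^2\xi^{\gamma^2-1}|\log\xi|\,d\xi=\gamma^{-2}$,
\[
1\le\Lambda_n\le1+2\gamma^{-1/2}+o(1).
\]
Thus $\Lambda_n\to1$, and $P_\bullet$ is regular by Lemma~\ref{lem:reg}.

\emph{The sum.} Take $y_k=s_k$ in \eqref{eq:freeze1}. By the definitions of $g$ and $G_j$,
\[
\sum_{k=0}^nP_{n-k}s_k=e^\chi\Delta\biggl[\frac{e^{i\psi}}{\log\gamma}\sum_{|j|<d}G_jW_je^{-ij\psi}+O(u^{-1+o(1)})\biggr].
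\]
The terms with $j<0$ are $O(\gamma^{-1+o(1)})$ by \eqref{eq:W}, and those with $j\ge0$ are evaluated in \eqref{eq:key}. Multiplying by \eqref{eq:Qinv},
\[
T_n=Z+\frac{G_0e^{i\psi}}{\log\gamma}I+O(\gamma^{-1+o(1)})\to Z.\qedhere
\]
\end{proof}

\subsection{The possible pairs of sums}\label{sec:pairs}

We can now complete the list in Section~\ref{sec:intro}. We use two evident rules, valid for both N\"orlund and Abel sums. Multiplying every term on the right by a fixed matrix does the same to the sum. Adding a fixed matrix to $A_0$ adds it to the sum.

\begin{corollary}[Comparison with scalar methods]\label{cor:singular}
For $S,S'\in\mathbb{C}^{d\times d}$, the following are equivalent:
\begin{enumerate}[\normalfont(i)]
\item $S-S'$ is singular;
\item some series has N\"orlund sum $S$ for regular weights and has Abel sum $S'$;
\item some series has N\"orlund sum $S$ for regular weights and N\"orlund sum $S'$ for regular scalar weights.
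\end{enumerate}
\end{corollary}
\begin{proof}
Each of (ii) and (iii) implies (i) by Theorem~\ref{thm:abel} and the remark preceding it. Conversely, if $S-S'$ is singular, then its range lies in a hyperplane. Every hyperplane is the range of a nilpotent matrix $Z$, so $S-S'=ZM$ for some $M$. Take the series $\sum a_kM$, with $a_k$ from Theorem~\ref{thm:main}, and add $S'$ to its first term. Its Abel sum is $S'$, and its N\"orlund sum for the weights belonging to $Z$ is $S$. The case $d=1$, $Z=0$ of Theorem~\ref{thm:main} provides regular scalar weights that sum $\sum a_k$ to $0$, and these sum our series to $S'$.
\end{proof}

\begin{corollary}[Comparison of two matrix N\"orlund means]\label{cor:any}
Let $d\ge2$. For any $S,S'\in\mathbb{C}^{d\times d}$ there are a series and two regular sequences of positive definite weights that give it the N\"orlund sums $S$ and $S'$.
\end{corollary}
\begin{proof}
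Let $e_1,\dots,e_d$ be the standard basis. The matrices $Z=\sum_{j=1}^{d-1}e_{j+1}e_j^*$ and $Z'=-e_1e_d^*$ are nilpotent, and $Z-Z'$ is a permutation matrix. Put $M=(Z-Z')^{-1}(S-S')$. Take the series $\sum a_kM$ and add $S-ZM$ to its first term. The weights belonging to $Z$ sum it to $S$. Those belonging to $Z'$ sum it to $S-(Z-Z')M=S'$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With scalar weights, a regular N\"orlund sum is a property of the series alone. With positive definite weights it can depend on the weights, even when every term is a multiple of the identity. A user of these means should therefore check that the Lebesgue constants are bounded. Agreement with Ces\`aro summation is then automatic, and any one of the conditions \eqref{eq:three} secures agreement with Abel summation.

The Neumann series, the running test case of \cite{WLL}, cannot reveal any of this. For $A_k=X^k$, equation \eqref{eq:T} gives $T_n=I+Q_n^{-1}Q_{n-1}T_{n-1}X$. So any N\"orlund sum satisfies $S=I+SX$ and equals $(I-X)^{-1}$.

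We leave three questions open. First, if a scalar series has Abel sum $0$, must every regular N\"orlund sum of $\sum a_kI$ be nilpotent? Theorem~\ref{thm:abel} shows only that it is singular. Second, our weights are complex. Regarding $\mathbb{C}^2$ as $\mathbb{R}^4$ gives inconsistent regular means with real symmetric $4\times4$ weights, but we have not determined the smallest dimension in which this happens. Third, the descent in Theorem~\ref{thm:cesaro} ends because $d$ is finite, and we do not know whether consistency with Ces\`aro summation persists for operator weights on a Hilbert space.

\begin{thebibliography}{9}

\bibitem{Hardy}
G.~H. Hardy.
\newblock {\em Divergent Series}.
\newblock Clarendon Press, Oxford, 1949.

\bibitem{JP}
W.~Jurkat and A.~Peyerimhoff.
\newblock The consistency of N\"orlund and Hausdorff methods.
\newblock {\em Ann. of Math. (2)}, 62, 1955.

\bibitem{Littlewood}
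J.~E. Littlewood.
\newblock The converse of Abel's theorem on power series.
\newblock {\em Proc. London Math. Soc. (2)}, 9:434--448, 1911.

\bibitem{Norlund}
N.~E. N\"orlund.
\newblock Sur une application des fonctions permutables.
\newblock {\em Lunds Univ. \AA rsskrift}, 16, 1920.

\bibitem{Parise}
P.-O. Paris\'e.
\newblock Kernel-summability methods and the Silverman--Toeplitz theorem.
\newblock arXiv:2302.06770, 2023.

\bibitem{Robinson}
A.~Robinson.
\newblock On functional transformations and summability.
\newblock {\em Proc. London Math. Soc. (2)}, 52:132--160, 1950.

\bibitem{ST}
L.~L. Silverman and J.~D. Tamarkin.
\newblock On the generalization of Abel's theorem for certain definitions of summability.
\newblock {\em Math. Z.}, 29:161--170, 1929.

\bibitem{Thorpe}
B.~Thorpe.
\newblock An inclusion theorem and consistency of real regular N\"orlund methods of summability.
\newblock {\em J. London Math. Soc. (2)}, 5, 1972.

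\bibitem{WLL}
R.~Wang, J.~Lee, and L.-H. Lim.
\newblock Summing divergent matrix series.
\newblock arXiv:2405.19713, 2024.

\end{thebibliography}

\end{document}
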